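\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\hH}{\widehat H}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Bethe--Hessian and the Percolation Threshold of the Local Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong and McKenzie obtain the negative eigenvalues of the Bethe--Hessian of a sparse block model from a local rule on the limiting Poisson tree. We ask what local rules produce on an arbitrary tree, and whether they miss anything. We plant communities over any sequence of graphs that converges locally to a random tree $T$ with $0<p_c(T)<1$, assuming nothing further about degrees, expansion or the rate of convergence. We prove that $d=1/p_c(T)$ takes the place of the expected degree. The Bethe--Hessian at $\pm\sqrt d$ has negative outliers that survive the deletion of $o(n)$ vertices exactly when some eigenvalue $\theta$ of the channel satisfies $\theta^2>p_c(T)$. We also determine the number of such outliers in terms of the base graph.

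The proof has two parts. The probability that a vertex lies in an infinite percolation cluster is an explicit negative direction, from which we build local test vectors. To show that there are no other directions, we reveal the noise through a martingale along which the Green's function of the tree has no drift.
\end{abstract}

\section{Introduction}

In the sparse stochastic block model (SBM), a graph of constant expected degree $d$ is generated around a hidden partition. The nonbacktracking matrix detects this partition down to the Kesten--Stigum threshold \cite{BLM}. Saade, Krzakala and Zdeborov\'a \cite{SKZ} proposed the following symmetric substitute.

\begin{definition}[Bethe--Hessian]
For a graph $G$ with adjacency matrix $A_G$ and degree matrix $D_G$, and for $t\in\bR$, let
\[
H(t,G):=(t^2-1)I+D_G-tA_G .
\]
\end{definition}

They predicted that the negative eigenvalues of $H(\pm\sqrt d,G)$ count the planted directions above the threshold. Stephan and Zhu \cite{SZ} proved this for $d\ge2$, counting eigenvalues separated from zero. Dong and McKenzie \cite{DM1} reached every $d>1$, and later showed that the eigenvectors give weak recovery \cite{DM2}.

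The two halves of the proof in \cite{DM1} are of different kinds. The upper bound comes from the trace method of \cite{BLM}, which needs the edges of the graph to be random. The lower bound uses only the labelled local limit, but it is tied to the Poisson law through a moment inequality on the $2$-core. This suggests a question. \emph{Suppose we know only that a graph looks locally like some tree $T$. Which property of $T$ decides whether local test vectors exist, and do they account for all the negative directions?}

We show that the property is the critical probability $p_c(T)$ of bond percolation. Local test vectors account for every negative outlier, except those that disappear when $o(n)$ vertices are deleted. This exception is unavoidable, since the local limit does not see $o(n)$ vertices.

The threshold we find, $\theta^2=p_c(T)$, is the one that Evans, Kenyon, Peres and Schulman \cite{EKPS} found for reconstructing a binary label on an infinite tree. The quantity $1/p_c$ is the branching number \cite{Ly90}, which also appears in McKenzie's Alon--Boppana bound for the nonbacktracking matrix \cite{Mc}. The sharp spectral results we know for noise on a finite graph have narrower scope. The censored block model was analyzed over Erd\H os--R\'enyi graphs in \cite{SKLZ}. The theory of \cite{BCSH} locates outliers for arbitrary sparsity patterns, provided the degrees are at least polylogarithmic. At bounded degree, Mohanty, O'Donnell and Paredes \cite{MOP} treat unbiased signs on regular graphs whose balls of radius $\gg(\log\log n)^2$ contain at most one cycle; see also \cite{OW}. We allow a planted signal, any fixed number of communities, irregular and unbounded degrees, and any rate of convergence.

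The argument rests on two ideas. The first is that $v\mapsto\bP_p(v\leftrightarrow\infty)$ is a subsolution of $H(1/p,T)$, with a defect carried by the $2$-core of the percolated tree. This gives a negative direction on the base graph throughout the supercritical phase, with no moment computation. We adapt it to the noise by adding one mean-zero correction per edge. These corrections are modelled on the orthogonal increments of \cite{DM1}.

The second idea replaces the trace method. We move the weight of each edge from its mean to its random value in small martingale steps. Along the way we deform the matrix so that its inverse on the tree is affine in the weight of each edge. The second-order drift of a low eigenvalue then cancels. The remaining fluctuation is negligible because the low eigenspace has dimension $o(n)$. The scheme is in the spirit of the method of characteristics for Dyson Brownian motion \cite{AH} and of random-walk rounding in discrepancy theory \cite{LM}.

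\section{Main result}

\subsection{Block models over a fixed graph}

Let $G=G_n$ be a deterministic simple graph on an $n$-element set $V$. We assume throughout that $G_n$ converges locally to a random rooted, locally finite tree $(T,o)$. That is, for each $R$, the ball of radius $R$ about a uniform vertex converges in law to the corresponding ball of $T$.

Fix a finitely supported law on orthogonal $r\times r$ matrices whose mean $W$ is symmetric. Orient the edges arbitrarily, draw $X_{uv}$ from this law independently for each edge, and put $X_{vu}=X_{uv}^\top$. Let $A_X$ have the blocks $X_{uv}$ on edges and zero blocks elsewhere. On $(\bR^r)^V$, define
\[
H(t,G,X):=(t^2-1)I+D_G-tA_X .
\]
There are two main examples.
\begin{enumerate}
\item \emph{Communities.} If the $X_{uv}$ are permutation matrices, then $H(t,G,X)$ is the ordinary Bethe--Hessian of an $r$-fold lift of $G$, with communities $V\times\{i\}$. Locally the labels form a Markov chain on $T$ with transition matrix $W$, as in the SBM. The matrix splits as $H(t,G)\oplus H(t,G,X')$, where $X'$ is the restriction of $X$ to $\mathbf 1^\perp$. Our results apply both to the whole matrix and to the second summand.
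\item \emph{Signs.} If $r=1$, then $X_{uv}=\pm1$ has mean $\theta$. In the censored block model one observes $Y_{uv}=\sigma_u\sigma_vX_{uv}$ for a hidden $\sigma\in\{\pm1\}^V$. The matrix $H(t,G,Y)$ is the conjugate of $H(t,G,X)$ by $\diag(\sigma)$.
\end{enumerate}
Almost sure statements below hold for any coupling of the different values of $n$.

\subsection{Informative eigenvalues}

Let $p_c$ be the supremum of those $p$ for which Bernoulli$(p)$ bond percolation on $T$ almost surely has only finite clusters. We assume $0<p_c<1$ and set
\[
d:=1/p_c .
\]
For a supercritical Poisson Galton--Watson tree, $d$ is the expected degree. Let $\theta_1,\dots,\theta_r\in[-1,1]$ be the eigenvalues of $W$. We call $\theta_i$ \emph{informative} if $\theta_i^2>p_c$, and write $r_+$ and $r_-$ for the numbers of positive and negative informative eigenvalues.

\subsection{Our result}

For a symmetric matrix $K$ indexed by the vertices, possibly in blocks, let $K[U]$ be its principal submatrix on $U\subseteq V$. Let $N_\epsilon(K)$ count its eigenvalues below $-\epsilon$. Define
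\[
N_{\epsilon,\delta}(K):=\min_{|S|\le\delta n}N_\epsilon(K[V\setminus S]),
\qquad
\ind K_n:=\sup_{\epsilon,\delta>0}\ \limsup_{n\to\infty}N_{\epsilon,\delta}(K_n).
\]
Thus the \emph{index} counts the negative outliers that cannot be removed by deleting $o(n)$ vertices. We abbreviate $N_{\epsilon,\delta}(t):=N_{\epsilon,\delta}(H(t,G,X))$, and likewise $N_\epsilon(t)$.

An exact count cannot be purely local, since two disjoint copies of $G$ have the same limit as $G$. Writing $B_G$ for the nonbacktracking matrix and counting with multiplicity, we will sometimes assume that
\begin{equation}\label{eq:R}
B_G\text{ has at most one real eigenvalue of modulus greater than }\sqrt d+o(1).
\end{equation}
This holds for typical Erd\H os--R\'enyi graphs \cite{BLM}. It also holds for the non-bipartite Ramanujan graphs of \cite{LPS}, even after each edge is replaced by a path of a fixed odd length, which brings $d$ arbitrarily close to $1$.

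\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] There is $\epsilon_0>0$ such that, almost surely for all large $n$,
\[
N_{\epsilon,\delta}(\sqrt d)\ge r_+,\qquad N_{\epsilon,\delta}(-\sqrt d)\ge r_-\qquad(0\le\epsilon,\delta\le\epsilon_0).
\]
\item[(b)] Suppose that $r_+=r_-=0$, or that \eqref{eq:R} holds. Then for all fixed $\epsilon,\delta>0$, almost surely for all large $n$,
\[
N_{\epsilon,\delta}(\sqrt d)\le r_+,\qquad N_{\epsilon,\delta}(-\sqrt d)\le r_- .
\]
\end{enumerate}
\end{theorem}

In particular, for signs with $\theta\ge0$, the index of $H(\sqrt d,G,Y)$ is positive if and only if $\theta^2>p_c(T)$. Without \eqref{eq:R}, the count is still determined by the base graph.

\begin{theorem}\label{thm:transfer}
If $t^2\ge d$, then almost surely
\[
\ind H(t,G_n,X)=\ind\bigoplus_{i:\,\theta_i\ne0}H(t/\theta_i,G_n).
\]
\end{theorem}

When the degrees are bounded and the girth grows fast enough, nothing has to be deleted.

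\begin{theorem}\label{thm:girth}
Suppose that $G_n$ has bounded degrees and girth $\omega(\log\log n)$. For fixed $|t|>1$ and $\epsilon>0$, with probability $1-o(1)$,
\[
N_{2\epsilon}(t)\le\sum_{i:\,\theta_i\neq0}N_\epsilon\bigl(H(t/\theta_i,G_n)\bigr).
\]
If also \eqref{eq:R} holds and the spectral radius of $B_G$ tends to $d$, then for every small fixed $\epsilon>0$ we have $N_\epsilon(\pm\sqrt d)=r_\pm$ with probability $1-o(1)$.
\end{theorem}

The proof of Theorem~\ref{thm:transfer} also locates the negative directions, and this gives weak recovery of $\sigma\sigma^\top$.

\begin{corollary}\label{cor:recovery}
Consider the censored block model with $\theta>\sqrt{p_c}$. Suppose that, for some $s\in[\sqrt d/\theta,d)$, the number of negative eigenvalues of $H(s,G_n)$ stays bounded. Then a polynomial-time algorithm computes from $(G_n,Y)$ a matrix $Z$ such that, almost surely for all large $n$,
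\[
\sigma^\top Z\sigma\ge cn\|Z\|_F>0,
\]
where $c>0$ is constant. The hypothesis holds whenever $G_n$ is regular with a spectral gap bounded away from zero.
\end{corollary}

\begin{remark}
The threshold in Corollary~\ref{cor:recovery} is optimal. For uniform $\sigma$, the quantity $\bE[\bE(\sigma_u\sigma_v\mid Y)^2]$ is at most the probability that $u$ and $v$ are joined in Bernoulli$(\theta^2)$ percolation on $G$ \cite{AB}. When $\theta^2\le p_c$, this tends to zero for most pairs, by Proposition~\ref{prop:base}.
\end{remark}

\begin{remark}
The SBM is not a lift, so these theorems do not contain the theorem of \cite{DM1}, although a lift of an Erd\H os--R\'enyi graph has the labelled local limit of a balanced SBM. We do not determine the index for $1<|t|<\sqrt d$.
\end{remark}

Since $H(-t,G,X)=H(t,G,-X)$, we take $t>1$ from now on. Constants $C,c>0$ do not depend on $n$, and $\be_i$ denotes a coordinate vector. For an edge $e$, we write $f_e$ for the restriction of a vector to its two endpoints. A $2r\times2r$ matrix attached to $e$ is extended by zero to the whole space.

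\section{Bounded test vectors}

We first express the index through test vectors. Let $g_n\le n$ be the largest integer $g$ such that at most $n/g$ vertices lie on cycles shorter than $g$. Local convergence gives $g_n\to\infty$. Let $U_\Delta$ be the set of vertices of degree at most $\Delta$ that lie on no cycle shorter than $g_n$. Then
\[
\lim_{\Delta\to\infty}\limsup_{n\to\infty}|V\setminus U_\Delta|/n=0.
\]

A sequence of vectors is \emph{bounded} if it is bounded in the sup norm. For matrices of bounded operator norm, we write $K_n\succeq_*0$ if $f_n^\top K_nf_n\ge-o(n)$ for every bounded sequence $f_n$. The next lemma is a variant of Grothendieck--Pietsch factorization; compare \cite{LLV}.

\begin{lemma}\label{lem:sdp}
If $K_n\succeq_*0$, then $\tr(K_n\Sigma)\ge-o(n)$ uniformly over $\Sigma\succeq0$ with diagonal entries at most $1$. Moreover, $K_n+P_n\succeq0$ for some diagonal $P_n\succeq0$ with $\tr P_n=o(n)$.
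\end{lemma}

\begin{proof}
Take a centered Gaussian vector with covariance $\Sigma$ and truncate its entries at $\pm m$. The expected squared norm of the change is at most $\eta_mn$, where $\eta_m\to0$ as $m\to\infty$. Hence $\tr(K_n\Sigma)\ge-m^2o(n)-C\sqrt{\eta_m}\,n$, which proves the first claim. By semidefinite duality, the least possible value of $\tr P_n$ is the maximum of $-\tr(K_n\Sigma)$.
\end{proof}

A \emph{negative family of size $k$} for $K_n$ consists of bounded sequences $f_n^1,\dots,f_n^k$, supported on vertices of uniformly bounded degree, with $((f_n^i)^\top K_nf_n^j)_{i,j}\preceq-cnI$.

\begin{lemma}\label{lem:family}
Suppose that, for each $\Delta$, the restriction of $K_n$ to the vertices of degree at most $\Delta$ has bounded norm. Then $\ind K_n\ge k$ if and only if there is a negative family of size $k$ along a subsequence. If there is one for all large $n$, then $N_{\epsilon_0,\epsilon_0}(K_n)\ge k$ for some $\epsilon_0>0$ and all large $n$.
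\end{lemma}

\begin{proof}
Setting a negative family to zero on $\delta n$ vertices changes its matrix of forms by $O(\sqrt\delta\,n)$. For small $\delta$, the new vectors span a $k$-dimensional space on which the Rayleigh quotient is at most a negative constant. This proves the ``if'' direction and the last assertion.

Conversely, let $\ind K_n\ge k$. For some $\epsilon,\delta,\Delta$, the matrix $K=K_n[U_\Delta]$ has $N_{\epsilon,\delta}(K)\ge k$ along a subsequence. Suppose that the largest size of a negative family for $K$ along a further subsequence is $j<k$. Pass to that subsequence, let $\Phi$ have the family as its columns, and set
\[
K':=K-K\Phi(\Phi^\top K\Phi)^{-1}\Phi^\top K .
\]
This matrix has bounded norm. If $f$ is bounded, then so is $f':=f-\Phi(\Phi^\top K\Phi)^{-1}\Phi^\top Kf$. We have $\Phi^\top Kf'=0$ and $f'^\top Kf'=f^\top K'f$, so the maximality of $j$ gives $K'\succeq_*0$. Apply Lemma~\ref{lem:sdp}, and delete the $o(n)$ vertices at which $P_n$ has an entry above $\epsilon$. What remains of $K'$ is at least $-\epsilon I$. Since $K-K'$ has rank at most $j$, we get $N_{\epsilon,\delta}(K)\le j$, a contradiction.
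\end{proof}

It follows that $\ind H(s,G_n)$ is lower semicontinuous in $s$. Directly from the definition, the index is also subadditive under direct sums.

\section{Percolation and the base graph}

We use the following consequence of the Ihara--Bass formula.

\begin{lemma}[{\cite[Lemma 5.4]{MRW}}]\label{lem:IB}
For a finite graph $G$ and real $s$ with $|s|>1$, the number of negative eigenvalues of $H(s,G)$ is at most the number of real eigenvalues $\mu$ of $B_G$ with $\mu/s>1$.
\end{lemma}

As a local limit, $(T,o)$ is unimodular \cite{AL}. So a property that holds almost surely at the root holds almost surely at every vertex. Also, percolation on $T$ with finite clusters has expected root degree at most $2$, by mass transport. Since $p_c>0$, this gives $\bE\deg(o)<\infty$.

\begin{lemma}\label{lem:super}
Let $0<p<1$, and suppose that Bernoulli$(p)$ percolation on $T$ has an infinite cluster with positive probability. Then $H(1/p,G_n)$ has a negative family of size one for all large $n$.
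\end{lemma}

\begin{proof}
Condition on $T$. Let $f(v)=\bP_p(v\leftrightarrow\infty)$. For $u\sim v$, let $y_{v\setminus u}$ be the probability that $v$ is joined to infinity without using $uv$. Then $f(v)=y_{v\setminus u}+py_{u\setminus v}-py_{v\setminus u}y_{u\setminus v}$, and so
\[
f(v)-pf(u)=(1-p^2)y_{v\setminus u}-p(1-p)y_{v\setminus u}y_{u\setminus v}.
\]
Let $Z_u$ count the edges at $u$ that begin an infinite open ray. By independence of the branches,
\[
f(u)=\bP_p(Z_u\ge1),\qquad
\sum_{v\sim u}py_{v\setminus u}=\bE_pZ_u,\qquad
\sum_{v\sim u}py_{v\setminus u}y_{u\setminus v}=\bE_p[Z_u;\,Z_u\ge2].
\]
Therefore
\begin{equation}\label{eq:core}
p^2\,[H(1/p,T)f](u)=(1-p^2)f(u)-p\sum_{v\sim u}\bigl(f(v)-pf(u)\bigr)
=-(1-p)\,\bE_p[Z_u-1-p;\,Z_u\ge2].
\end{equation}
The event $Z_u\ge2$ says that $u$ lies in the $2$-core of the percolated tree.

If some $y_{v\setminus u}$ is positive, then some vertex has two branches with positive $y$. Otherwise the positive values beyond $uv$ would follow a single ray, giving $y_{v\setminus u}\le p^k$ for all $k$. Hence $Z_o\ge2$ has positive probability, and \eqref{eq:core} gives
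\[
\bE\bigl[f(o)\,[H(1/p,T)f](o)\bigr]<0 .
\]
Replace $f(v)$ by the probability that $v$ is joined to distance $R$, multiplied by $\mathbf 1\{\deg v\le\Delta\}$. Since $\bE\deg(o)<\infty$, dominated convergence preserves the strict inequality for large $R$ and $\Delta$. The integrand is now a bounded local function, so the same rule gives the required vector on $G_n$.
\end{proof}

\begin{proposition}\label{prop:base}
If $1<s<d$, then $H(s,G_n)$ has a negative family of size one for all large $n$. If $|s|\ge d$, then $\ind H(s,G_n)=0$. Percolation on $T$ at $p_c$ almost surely has only finite clusters.
\end{proposition}

The last assertion is known in greater generality \cite[Section 8]{AL}, but it comes for free here.

\begin{proof}
The first assertion is Lemma~\ref{lem:super}. For the second, lower semicontinuity lets us assume $|s|>d$. Choose $1/|s|<p'<p<p_c$, and choose $\eta\in(0,1)$ with $-\log(1-y)\le(p/p')y$ on $[0,\eta]$. For $q\in(0,1)$, iterate the equations
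\[
1-y_{v\setminus u}=(1-q)\prod_{w\sim v,\ w\ne u}(1-py_{w\setminus v})
\]
on the directed edges of $G_n$, starting from $y\equiv1$. The iterates decrease to a solution $y\ge q$.

Mark each vertex independently with probability $q$. If the $R$-ball about $v$ is a tree, the $R$th iterate of $y_{v\setminus u}$ is at most the probability that the $p$-cluster of $v$ reaches distance $R$ or a marked vertex. On $T$, this tends to zero almost surely as $R\to\infty$ and $q\to0$. Given $\delta>0$, we can therefore fix $q$ so that $S:=\{v:\max_uy_{v\setminus u}>\eta\}$ has at most $\delta n$ elements for large $n$. For $v\notin S$,
\[
p\sum_{w\sim v,\ w\ne u}y_{w\setminus v}\le-\log(1-y_{v\setminus u})\le(p/p')\,y_{v\setminus u}.
\]
As $y$ is positive, $B_{G-S}$ has spectral radius at most $1/p'<|s|$. Lemma~\ref{lem:IB} now gives $H(s,G)[V\setminus S]\succeq H(s,G-S)\succeq0$.

Finally, an infinite cluster at $p_c$ would contradict $\ind H(d,G_n)=0$, by Lemma~\ref{lem:super}.
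\end{proof}

\section{Test vectors and the effective quadratic form}

Both bounds use the same matrices on a single edge. For an $r\times r$ matrix $x$ with $\|x\|\le1$ and numbers $\alpha,\beta\ge t^2$, set
\begin{equation}\label{eq:edge}
\widetilde x:=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix},\qquad
\Gamma(x):=\frac{\diag(\beta I,\alpha I)+t\widetilde x}{\alpha\beta-t^2},\qquad
E(x):=\Gamma(x)^{-1}-\diag(\alpha I,\beta I).
\end{equation}
The matrix $\Gamma(x)$ is positive definite and affine in $x$. We write $\Gamma^\circ$ and $E^\circ$ when $\alpha=\beta=t^2$, and define the deterministic matrix
\[
\hH:=(t^2-1)I+D_G+\sum_{e}E_e^\circ(W),
\]
where the subscript attaches the block to the edge $e$.

\begin{lemma}\label{lem:edge}
\begin{enumerate}
\item If $x$ is orthogonal, then $E(x)=-t\widetilde x$.
\item We have $E(x)\succeq E^\circ(x)$.
\item We have $I+E^\circ(x)\succeq-(t^2-1)\diag(0,I)$, and likewise with $\diag(I,0)$.
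\item In an eigenbasis of $W$, the matrix $\hH$ is the direct sum of the matrices $c_iH(t/\theta_i,G)$, where $c_i=\theta_i^2(t^2-1)/(t^2-\theta_i^2)\le1$. When $\theta_i=0$, the summand is $(t^2-1)I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular value decomposition of $x$, or the diagonalization of $W$, reduces each claim to a scalar $x\in[-1,1]$. In that case
\[
E(x)=-t\widetilde x-t^2(1-x^2)\begin{pmatrix}\beta&tx\\tx&\alpha\end{pmatrix}^{-1}.
\]
This gives the first claim. It also gives the second, since inversion reverses the order of positive definite matrices. Next,
\[
I+E^\circ(x)=\frac{t^2-1}{t^2-x^2}\begin{pmatrix}x^2&-tx\\-tx&x^2\end{pmatrix}.
\]
The quadratic form of this matrix at $(a,b)$ is $\frac{t^2-1}{t^2-x^2}(tb-xa)^2-(t^2-1)b^2$, which gives the third claim. Summing the matrix over edges gives the fourth.
\end{proof}

We now show that the form of $\hH$ is attained by local functions of the noise.

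\begin{proposition}\label{prop:lower}
Let $t^2\ge d$. If $\hH$ has a negative family of size $k$ along a sequence of $n$, then almost surely $H(t,G,X)$ has one for all large $n$ in that sequence.
\end{proposition}

\begin{proof}
Let $f$ be a deterministic bounded vector supported on vertices of degree at most $\Delta$, and let $\eta>0$. We construct a bounded vector $\psi$, linear in $f$ and supported on vertices of bounded degree, such that almost surely for large $n$,
\begin{equation}\label{eq:extension}
|\psi^\top H(t,G,X)\psi-f^\top\hH f|\le C\eta n,
\end{equation}
with $C$ independent of $\eta$. The proposition then follows by polarization.

\emph{Profiles.} Take an edge $uv$ of $T$, and root at $u$ the branch obtained by deleting it. Let $\chi$ be a function on this branch with $\chi(u)=1$ that vanishes beyond depth $R$, and put $\rho_{u\setminus v}(w)=t^{-\dist(u,w)}\chi(w)$. Expanding the squares shows that
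\[
\rho_{u\setminus v}^\top H(t,T)\rho_{u\setminus v}
=t^2+\sum_{w'\text{ child of }w}t^{-2\dist(u,w)}\bigl(\chi(w)-\chi(w')\bigr)^2 .
\]
Choose $\chi$ to minimize the sum, so that $0\le\chi\le1$. As $R\to\infty$, the minimum decreases to the effective conductance from $u$ to infinity. By a theorem of Lyons \cite{Ly92}, a tree with conductances $p^k$ at depth $k$, where $0<p<1$, has positive effective conductance exactly when Bernoulli$(p)$ percolation survives on it with positive probability. Here $p=t^{-2}\le p_c$, so the limit is zero by Proposition~\ref{prop:base}.

Call an edge $e=uv$ of $G_n$ \emph{good} if its $(2R+3)$-neighborhood is a tree with degrees at most $\Delta'$, and the energies $\alpha_e,\beta_e$ of $\rho_{u\setminus v},\rho_{v\setminus u}$ lie in $[t^2,t^2+\eta]$. Choose $R$, and then $\Delta'\ge\Delta$, so large that for large $n$ all but $\eta n$ of the edges meeting a vertex of degree at most $\Delta$ are good.

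\emph{The test vector.} For a good edge $e=uv$, let
\[
z_e=(z_{e,u},z_{e,v}):=\Gamma^\circ(X_e)\Gamma^\circ(W)^{-1}f_e-f_e .
\]
This depends only on $X_e$, and it has mean zero because $\Gamma^\circ$ is affine. On the branch of $u$, put
\[
\psi^e(w):=\rho_{u\setminus v}(w)\,X_{w\to u}\,z_{e,u},
\]
where $X_{w\to u}$ is the product of the noise along the path from $w$ to $u$. Define $\psi^e$ symmetrically on the branch of $v$. For all other edges, put $z_e=0$ and $\psi^e=0$. Let $\psi:=f+\sum_e\psi^e$.

\emph{Its energy.} Write $H=H(t,G,X)$. For $e\ne e'$, every term $\psi^e(w)^\top H_{ww'}\psi^{e'}(w')$ has mean zero, because one of $X_e,X_{e'}$ enters it only through its own $z$. Indeed, if $ww'$ is one of the two edges, say $e$, then the path from $w$ to $e$ is empty, and $X_{e'}$ enters only through $z_{e'}$. Otherwise $w$ and $w'$ lie in one component of the local tree with $e,e'$ removed. Seen from that component, at least one of the two edges is not on the way to the other.

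Similarly, only the edge $e$ contributes to $\bE f^\top H\psi^e$, which equals $-t\,\bE f_e^\top\widetilde X_ez_e$. Since the noise is orthogonal,
\[
(\psi^e)^\top H\psi^e=\alpha_e|z_{e,u}|^2+\beta_e|z_{e,v}|^2-tz_e^\top\widetilde X_ez_e .
\]
Consequently,
\[
\bE\psi^\top H\psi=f^\top\bigl((t^2-1)I+D_G\bigr)f
+\sum_e\bE\bigl[t^2|z_e|^2-t(f_e+z_e)^\top\widetilde X_e(f_e+z_e)\bigr]+O(\eta n).
\]
We have $\Gamma^\circ(X_e)^{-1}=t^2I-t\widetilde X_e$ and $\bE z_e=0$. So the summand of a good edge is
\[
\bE\bigl[(f_e+z_e)^\top\Gamma^\circ(X_e)^{-1}(f_e+z_e)\bigr]-t^2|f_e|^2
=f_e^\top\Gamma^\circ(W)^{-1}f_e-t^2|f_e|^2=f_e^\top E^\circ(W)f_e .
\]
The other edges contribute $O(\eta n)$, so \eqref{eq:extension} holds for the expected form. The form depends on $O(n)$ independent variables, each of which changes it by $O(1)$. McDiarmid's inequality and the Borel--Cantelli lemma complete the proof.
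\end{proof}

\section{Upper bounds from a martingale}\label{sec:upper}

Fix any $t>1$, $\epsilon>0$ and $\Delta$, and work on $U=U_\Delta$. Edges and neighbors are now those of $G[U]$, but $d_v$ is still the degree in $G$. Using functional calculus, let
\[
L:=\max\bigl(-\hH[U]-\epsilon I,\ 0\bigr).
\]
This deterministic matrix has rank $N_\epsilon(\hH[U])$. We show that it compensates for all bounded negative directions of the random matrix.

\begin{proposition}\label{prop:upper}
Almost surely, $H(t,G,X)[U]+\epsilon I+L\succeq_*0$.
\end{proposition}

\subsection{The interpolation}

Choose numbers $b_{v\setminus u}\ge t^2$ on the directed edges that satisfy
\begin{equation}\label{eq:cavity}
b_{v\setminus u}=t^2-1+\epsilon+d_v-\sum_{w\sim v,\ w\ne u}\frac{t^2}{b_{w\setminus v}} .
\end{equation}
They exist because the iteration started from $b\equiv t^2$ is increasing and bounded. This is the usual recursion for the Green's function of a tree, also used in \cite{DM2}. For $e=uv$, define $\Gamma_e$ and $E_e$ by \eqref{eq:edge} with $\alpha=b_{u\setminus v}$ and $\beta=b_{v\setminus u}$. For a family $x=(x_e)$ of contractions, put
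\[
K(x):=\diag(t^2-1+\epsilon+d_v)+\sum_eE_e(x_e).
\]
By Lemma~\ref{lem:edge},
\begin{equation}\label{eq:ends}
K(X)=H(t,G,X)[U]+\epsilon I,\qquad K(W)+L\succeq\hH[U]+\epsilon I+L\succeq0 .
\end{equation}
For the middle inequality, note that an edge of $G$ leaving $U$ contributes $1$ to the diagonal of $K(W)$, and $c_i\le1$ to that of $\hH[U]$.

For a set $\Lambda\subseteq U$ that induces a tree, define a matrix on $\Lambda$ by
\[
K^\Lambda(x):=\diag\Bigl(t^2-1+\epsilon+d_v-\sum_{w\sim v,\ w\notin\Lambda}\frac{t^2}{b_{w\setminus v}}\Bigr)+\sum_{e\subseteq\Lambda}E_e(x_e).
\]
It agrees with $K(x)$ away from the boundary of $\Lambda$.

\begin{lemma}\label{lem:tree}
We have $K^\Lambda(x)\succeq\epsilon I$ and $\hH[\Lambda]\succeq0$. For every edge $e\subseteq\Lambda$, the block of $K^\Lambda(x)^{-1}$ on $e$ is $\Gamma_e(x_e)$.
\end{lemma}

\begin{proof}
Split the degrees among the edges of $G$. Then $K^\Lambda$ is the sum of $(t^2-1+\epsilon)I$, the blocks $I+E_e$ for $e\subseteq\Lambda$, and a nonnegative diagonal matrix. Orient $\Lambda$ away from a root. By Lemma~\ref{lem:edge}, each block costs at most $t^2-1$ at the head of its edge, and each vertex is a head at most once. This proves the first inequality, and the second follows in the same way.

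Let $v$ be a leaf of $\Lambda$, attached by $e'=uv$, and write $\alpha=b_{u\setminus v}$ and $\beta=b_{v\setminus u}$. By \eqref{eq:cavity}, the terms of $K^\Lambda$ that involve $v$ sum to
\[
E_{e'}+\diag(0,\beta I)=\Gamma_{e'}^{-1}-\diag(\alpha I,0).
\]
The $uu$ block of $\Gamma_{e'}$ is $\beta(\alpha\beta-t^2)^{-1}I$. So eliminating $v$ leaves $-(t^2/\beta)I$ at $u$, whatever the value of $x_{e'}$. Thus the Schur complement of $K^\Lambda$ on $\Lambda\setminus\{v\}$ is $K^{\Lambda\setminus\{v\}}$. Removing leaves until only $e$ remains, we reach $K^e=\Gamma_e(x_e)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $M=K(x)+L$. Uniformly in $x$, the matrix $M$ has $o(n)$ eigenvalues in $(-\infty,\epsilon/2]$. If $F$ is continuous and $F(\lambda)=1/\lambda$ for $\lambda\ge\epsilon$, then $\max_e\|F(M)[e]-\Gamma_e(x_e)\|\to0$, uniformly in $x$.
\end{lemma}

\begin{proof}
Since $G[U]$ has girth at least $g_n$, each vertex or edge is the center of a ball $\Lambda$ that induces a tree and whose radius tends to infinity. Let $i$ be a coordinate at the center. For a fixed polynomial $P$ and large $n$, we have $P(\hH[U])\be_i=P(\hH[\Lambda])\be_i$. Since $\hH[\Lambda]\succeq0$, polynomial approximation gives $\max_i\|L\be_i\|\to0$.

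For fixed $k$, the vector $K(x)^k\be_i$ has bounded $\ell^1$ norm. Hence
\[
P(M)\be_i=P(K(x))\be_i+o(1)=P(K^\Lambda(x))\be_i+o(1).
\]
By approximation, $F(M)\be_i=F(K^\Lambda(x))\be_i+o(1)$ for every continuous $F$. The second claim now follows from Lemma~\ref{lem:tree}. For the first, take the trace of $F(M)$, where $F\ge0$ equals $1$ on $(-\infty,\epsilon/2]$ and $0$ on $[\epsilon,\infty)$.
\end{proof}

\subsection{One step of the martingale}

Let $O_1,\dots,O_m$ be the support of the noise law, and let $h>0$ be small. Constants in the rest of this section do not depend on $h$. Independently on each edge, run the following walk on probability vectors $p$, started from the noise law. Take the first two positive coordinates $p_k,p_l$, and move mass $\min(h,p_k,p_l)$ between them in a direction given by a fair sign $\xi_e$. Stop when $p$ is a point mass.

A step of size $h$ increases $\|p\|_2^2$ by $2h^2$ on average. A shorter step removes a coordinate for good with probability at least $1/2$. So the expected duration is at most $Ch^{-2}$ from any starting point. The contraction $x_e=\sum_kp_kO_k$ starts at $W$. Since $p$ is a bounded martingale, the final value of $x_e$ has the law of $X_e$, and we identify the two.

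Condition on the current state $x$, and let $x'$ be the next one. Since $\Gamma_e$ is affine, $\Gamma_e(x_e')=\Gamma_e+\xi_e\dot\Gamma_e$, where $\Gamma_e=\Gamma_e(x_e)$ and $\dot\Gamma_e=O(h)$ is determined by the past. Put $V_e:=-\Gamma_e^{-1}\dot\Gamma_e\Gamma_e^{-1}$. Expanding the inverse and using the degree bound, we obtain in operator norm
\begin{equation}\label{eq:taylor}
\mathcal V:=K(x')-K(x)=\mathcal V_1+\sum_eV_e\Gamma_eV_e+O(h^3),\qquad\mathcal V_1:=\sum_e\xi_eV_e .
\end{equation}
The next lemma shows that the second-order term cancels the repulsion from the bulk of the spectrum.

\begin{lemma}\label{lem:step}
Let $M=K(x)+L$. Let $\pi:\bR\to[0,1]$ equal $1$ on $(-\infty,\epsilon/3]$ and $0$ on $(\epsilon/2,\infty)$. Let $F:\bR\to[0,3/\epsilon]$ satisfy $F(\lambda)=1/\lambda$ wherever $\pi(\lambda)<1$. Put
\[
\omega:=\max_e\|F(M)[e]-\Gamma_e\|,\qquad
\Xi:=\mathcal V_1-\sum_{e\ne e'}\xi_e\xi_{e'}V_eF(M)V_{e'} .
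\]
Then for every $a\ge0$ and every $f$, the vector $\varphi=\pi(M)f$ satisfies
\[
f^\top(K(x')+L+aI)f\ge\varphi^\top(M+aI)\varphi+\varphi^\top\Xi\varphi-C(h^3+\omega)\|\varphi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi=f-\varphi$. The left side equals
\[
\varphi^\top(M+aI)\varphi+\varphi^\top\mathcal V\varphi+2\varphi^\top(M+aI)\chi
+\bigl[\chi^\top(M+aI+\mathcal V)\chi+2\chi^\top\mathcal V\varphi\bigr].
\]
The third term is nonnegative, because $\pi(1-\pi)$ is supported on positive numbers. The vector $\chi$ lies in the spectral subspace on which $M\succeq(\epsilon/3)I$ and $F(M)$ inverts $M$. Since $\|\mathcal V\|\le Ch$, completing the square shows that the bracket is at least
\[
(1-Ch)\chi^\top M\chi+2\chi^\top\mathcal V\varphi
\ge-\frac{\varphi^\top\mathcal VF(M)\mathcal V\varphi}{1-Ch}
\ge-\varphi^\top\mathcal V_1F(M)\mathcal V_1\varphi-Ch^3\|\varphi\|^2 .
\]
The terms with $e=e'$ in $\mathcal V_1F(M)\mathcal V_1$ sum to $\sum_eV_e\Gamma_eV_e+O(\omega)$. By \eqref{eq:taylor}, they cancel the second-order part of $\varphi^\top\mathcal V\varphi$.
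\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $\pi$ continuous and $F(\lambda)=1/\max(\lambda,\epsilon/3)$. Then $\omega\to0$ by Lemma~\ref{lem:local}.

Call a sequence of vectors \emph{tame} if, for each $\eta>0$, it is within Euclidean distance $\eta\sqrt n$ of a bounded sequence. The relation $\succeq_*$ is unchanged if it is tested on tame sequences. The matrices $L$ and $\pi(M)$ can be approximated in norm, uniformly in $n$ and $x$, by matrices with bounded entries that vanish beyond a bounded graph distance. Hence they preserve tameness.

We claim that at each fixed step, almost surely,
\begin{equation}\label{eq:net}
\varphi^\top\Xi\varphi=o(n)\quad\text{for every tame sequence $\varphi$ in the range of $\pi(M)$.}
\end{equation}
Here $\varphi$ may depend on the signs. Condition on the past, fix $\eta,m_0>0$, and consider the vectors in this range that are within $\eta\sqrt n$ of a vector of sup norm at most $m_0$. The range has dimension $o(n)$ by Lemma~\ref{lem:local}. So all these vectors lie within $2\eta\sqrt n$ of a list of $\exp(o(n))$ vectors $\psi$ with $\|\psi\|_\infty\le m_0$, chosen before the signs are drawn.

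For each such $\psi$, the form $\psi^\top\Xi\psi$ is a centered polynomial of degree two in $O(n)$ signs. Its linear coefficients are bounded. The matrix of its quadratic part has bounded operator norm, since $\|\sum_ea_eV_e\psi\|\le Cm_0\|a\|$. By the Hoeffding and Hanson--Wright inequalities \cite{Ver}, $|\psi^\top\Xi\psi|\le\eta n$ except with probability $C\exp(-cn)$. Take a union bound, apply Borel--Cantelli for all rational $\eta,m_0$, and use $\|\Xi\|\le C$. This proves \eqref{eq:net}.

By \eqref{eq:net} and Lemma~\ref{lem:step}, for $a\ge0$,
\[
K(x)+L+aI\succeq_*0\quad\Longrightarrow\quad K(x')+L+(a+Ch^3)I\succeq_*0 .
\]
Start from \eqref{eq:ends} and take $\lceil h^{-5/2}\rceil$ steps. The resulting state satisfies $K(x)+L+C\sqrt h\,I\succeq_*0$. The edges are still running independently, each with probability at most $C\sqrt h$. So almost surely, for large $n$, we have $x_e=X_e$ on all but $C\sqrt h\,n$ edges. It follows that, uniformly over $\|f\|_\infty\le1$,
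\[
f^\top(K(X)+L)f\ge-C\sqrt h\,n-o(n).
\]
Let $h\to0$ along a sequence.
\end{proof}

\section{Counting the negative directions}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By Lemma~\ref{lem:edge}, the right side is $\ind\hH$. Lemma~\ref{lem:family} and Proposition~\ref{prop:lower} give $\ind H(t,G,X)\ge\ind\hH$.

For the converse, work on the event that Proposition~\ref{prop:upper} holds for all $\Delta$ and all rational $\epsilon$. Let $f^1,\dots,f^k$ be a negative family for $H(t,G,X)$ along a subsequence. After changing $o(n)$ coordinates, we may assume that it is supported on some $U_\Delta$. For small enough $\epsilon$, Proposition~\ref{prop:upper} gives $f^\top Lf\ge cn$ for all $f=\sum a_if^i$ with $\|a\|=1$ and all large $n$ in the subsequence. By Cauchy--Schwarz, $\|Lf\|^2\ge c'n$. By the definition of $L$,
\[
(Lf)^\top\hH(Lf)\le-\epsilon\|Lf\|^2\le-\epsilon c'n .
\]
The vectors $Lf^i$ are tame, so close bounded approximations to them form a negative family of size $k$ for $\hH$. Lemma~\ref{lem:family} finishes the proof.
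\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\sqrt d$, and let $s_i=\sqrt d/\theta_i$ when $\theta_i\ne0$. If $\theta_i$ is positive and informative, then $1<s_i<d$. Proposition~\ref{prop:base} supplies one negative vector in each of these $r_+$ summands of $\hH$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:family} give (a).

If $\theta_i\neq0$ is not informative, then $|s_i|\ge d$, and $\ind H(s_i,G)=0$ by Proposition~\ref{prop:base}. Under \eqref{eq:R}, the only real eigenvalue of $B_G$ that can have modulus above $\sqrt d+o(1)$ is its Perron eigenvalue. So Lemma~\ref{lem:IB} and lower semicontinuity give $\ind H(s,G)\le1$ for $s\ge\sqrt d$, and $\ind H(s,G)=0$ for $s\le-\sqrt d$. In both cases of (b), Theorem~\ref{thm:transfer} and subadditivity give $\ind H(\sqrt d,G,X)\le r_+$. The statements at $-\sqrt d$ follow on replacing $X$ by $-X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
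Put $t=\theta s\ge\sqrt d$. By Propositions~\ref{prop:base} and~\ref{prop:lower}, there is a constant $\Delta$ such that $H_Y:=H(t,G,Y)[U_\Delta]$ has a negative family of size one. By semidefinite programming, minimize $\tr(H_Y\Sigma)$ to within $1$ over $\Sigma\succeq0$ with diagonal entries at most $1$. The result satisfies $\tr(H_Y\Sigma)\le-cn$.

The matrix $L_0:=\max(-\hH[U_\Delta],0)$ can be computed from $G$. It has bounded norm and, by interlacing, bounded rank. Since $L\preceq L_0$ for every $\epsilon$, Proposition~\ref{prop:upper} gives $H_Y+\diag(\sigma)L_0\diag(\sigma)\succeq_*0$. Let $Z$ be the entrywise product of $L_0$ and $\Sigma$. Lemma~\ref{lem:sdp} gives $\sigma^\top Z\sigma\ge cn-o(n)$, while $\|Z\|_F\le\|L_0\|_F\le C$.

If $G$ is regular, then its degree is $d+1$ and $H(s,G)=(s^2+d)I-sA_G$. Given a spectral gap, this has exactly one negative eigenvalue when $s<d$ is close enough to $d$.
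\end{proof}

\section{Graphs of large girth}

To avoid deleting vertices, we run the same martingale and bound the errors in operator norm. We use the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tr}: for fixed $m_1\times m_2$ matrices $A_e$,
\begin{equation}\label{eq:NCK}
\bE\Bigl\|\sum_e\xi_eA_e\Bigr\|\le\sqrt{2\log(m_1+m_2)}\,
\max\Bigl(\Bigl\|\sum_eA_eA_e^\top\Bigr\|,\Bigl\|\sum_eA_e^\top A_e\Bigr\|\Bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Use the construction of Section~\ref{sec:upper} with $U=V$, and let $g$ be the girth. In Lemma~\ref{lem:step}, take $\pi=\mathbf 1_{(-\infty,\epsilon/2]}$ and $F(\lambda)=\lambda^{-1}\mathbf 1\{\lambda>\epsilon/2\}$. Write $\Pi=\pi(M)$. We first show that, uniformly in $x$,
\begin{equation}\label{eq:flat}
\max_i\|\Pi\be_i\|+\omega\le\kappa:=C\exp(-cg).
\end{equation}

Let $\Lambda$ be a ball of radius $\lfloor g/3\rfloor$ about a vertex or an edge, and let $i$ be a coordinate at its center. Let $C_0>\epsilon$ bound the norms of $\hH$, $K(x)$, $K^\Lambda$ and $M$, and put $\gamma=\epsilon/(2C_0)$. For $k\le g/4$ we have $\|(I-\hH/C_0)^k\be_i\|\le1$, because $\hH[\Lambda]\succeq0$. On the range of $L$, the eigenvalues of $I-\hH/C_0$ are at least $1+2\gamma$. Hence $\max_i\|L\be_i\|\le C\exp(-cg)$.

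Put $N=I-M/C_0$ and $N_\Lambda=I-K^\Lambda/C_0$. The $\ell^1$ norm of $(I-K(x)/C_0)^k\be_i$ is at most $C^k$. So telescoping gives
\[
\|N^k\be_i-N_\Lambda^k\be_i\|\le C^k\max_l\|L\be_l\|\le(1-2\gamma)^j\qquad(k\le j),
\]
where $j=\lfloor c'g\rfloor$ for a small enough $c'>0$. By Lemma~\ref{lem:tree}, $\|N_\Lambda\|\le1-2\gamma$, and so $\|N^j\be_i\|\le2(1-2\gamma)^j$. The eigenvalues of $N$ are at least $1-\gamma$ on the range of $\Pi$, and lie in $[0,1-\gamma]$ on its complement. Therefore $\|\Pi N^k\be_i\|\le2(1-\gamma)^j$ for all $0\le k\le j$, and
\[
F(M)\be_i=C_0^{-1}\sum_{k\ge0}(I-\Pi)N^k\be_i
=C_0^{-1}\sum_{k\ge0}N_\Lambda^k\be_i+O\bigl(j(1-\gamma)^j\bigr).
\]
The main term is $(K^\Lambda)^{-1}\be_i$. With Lemma~\ref{lem:tree}, this proves \eqref{eq:flat}.

Next we bound the fluctuation. Suppose that $P$ and $Q$ have bounded norm and rows of norm at most $\vartheta$. Then \eqref{eq:NCK}, applied to $A_e=P^\top V_eQ$, gives
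\[
\bE\|P^\top\mathcal V_1Q\|\le C\vartheta\sqrt{\log n}.
\]
Taking $P=Q=\Pi$ handles the linear part of $\Pi\,\Xi\,\Pi$. By decoupling \cite[Section 6.1]{Ver}, the expected norm of the quadratic part is at most $4\,\bE\|\Pi\mathcal V_1Q\|$, where $Q=F(M)\mathcal V_1'\Pi$ and $\mathcal V_1'$ is an independent copy of $\mathcal V_1$. For each row of $Q$,
\[
\sum_e\|\be_i^\top F(M)V_e\Pi\|^2\le C\kappa^2\|F(M)\be_i\|^2\le C\kappa^2 .
\]
Applying \eqref{eq:NCK} to the direct sum of the rows, we see that the largest row norm of $Q$ has mean at most $C\kappa\sqrt{\log n}$. Conditioning on $\mathcal V_1'$, we conclude that $\bE\|\Pi\,\Xi\,\Pi\|\le C\kappa\log n$.

By Lemma~\ref{lem:step}, one step increases $\max(0,-\lambda_{\min}(K(x)+L))$ by at most $C(h^3+\kappa\log n)$ in expectation. Take $h=(\log n)^{-2}$ and run $\lceil C_1h^{-2}\log n\rceil$ steps. The duration of each walk has a geometric tail on the scale $h^{-2}$, so for large $C_1$ all the walks have stopped with probability $1-o(1)$. The total expected increase is at most $C/\log n+C\kappa\log^6n=o(1)$. By \eqref{eq:ends} and Markov's inequality, with probability $1-o(1)$,
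\[
H(t,G,X)+2\epsilon I+L\succeq0 .
\]
Since $c_i\le1$, the rank of $L$ is at most $\sum_iN_\epsilon(H(t/\theta_i,G))$. This proves the first assertion.

Under the further hypotheses, Lemma~\ref{lem:IB} and continuity in $s$ show that, for large $n$, $N_\epsilon(H(s,G))$ is at most $1$ if $\sqrt d\le s<d$, and is $0$ if $s\ge d$ or $s\le-\sqrt d$. Hence $N_{2\epsilon}(\pm\sqrt d)\le r_\pm$ with probability $1-o(1)$. The matching lower bound is Theorem~\ref{thm:main}(a) with $\delta=0$.
\end{proof}

\end{document}
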